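\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\idQ}{\mathbf{i}}
\newcommand{\Idx}{\mathbb{Q}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Central Synergism of Two Warped Quaternion Potential Functions:\\
A Short Proof by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
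\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Tong, Ding, Fang and Cheng on quaternion-based attitude stabilization. The theorem says that warping a quadratic potential function in two opposite directions yields a consistent and centrally synergistic pair. It assumes that the weight matrix is positive definite with distinct eigenvalues $\lambda_1<\lambda_2<\lambda_3$, that the warping gain lies in $(0,\lambda_1/\lambda_3)$, and that the warping direction is orthogonal to no eigenvector. The proof has two steps: (1) one triangle inequality identifies both the zeros and the critical points of the warped functions, with no Jacobian computation; (2) one expansion of a square gives the synergy gap, with an explicit lower bound for every such direction. Robust uniform global asymptotic stability of the closed loop, for perturbations that keep the state in the state space, then follows by standard arguments, which are included.
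\end{abstract}

\section{Introduction}

No continuous time-invariant feedback makes one attitude of a rigid body globally asymptotically stable, because the topology of $\mathrm{SO}(3)$ forbids it~\cite{Bhat2000}. Working with unit quaternions adds a second difficulty. Since $Q$ and $-Q$ describe the same attitude, the target is a pair of antipodal points, and a feedback that distinguishes $Q$ from $-Q$ needs an extra mechanism to choose between them~\cite{Mayhew2013}.

\emph{Methodology.} Synergistic hybrid feedback~\cite{Mayhew2011,Mayhew2013a} switches, with hysteresis, among the gradients of several potential functions. It succeeds when, at each unwanted critical point of one function, another function is lower by a fixed margin. Mayhew and Teel~\cite{Mayhew2011a,Mayhew2011b} built such synergistic potential functions (SPFs) by \emph{angular warping}, that is, by composing one function with state-dependent rotations. Berkane and Tayebi~\cite{Berkane2017} found the margin explicitly for a warped pair on $\mathrm{SO}(3)$. On the unit quaternions, Tong and Cheng~\cite{TongCheng2024} obtained a family of six functions that is consistent, meaning unchanged under $Q\mapsto-Q$. Tong, Ding, Fang and Cheng~\cite{Tong2024} then showed that two functions suffice. This is the main theorem of their paper and the subject of ours.

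\emph{Motivation.} The proof in~\cite{Tong2024} consists of three separate computations. To locate the critical points, it differentiates the warping map, evaluates the determinant by the Sherman--Morrison--Woodbury formula, and invokes a lemma from~\cite{TongCheng2024}. To locate the zeros, it analyzes a fixed-point equation for the warping angle. To find the margin, it expands the potential functions at a general point and substitutes the critical points. The construction on $\mathrm{SO}(3)$ in~\cite{Berkane2017} also imposes a determinant condition and a condition on the zeros, and verifies both.

\emph{Contribution.} We prove the theorem of~\cite{Tong2024} in full, under its original assumptions (Theorem~\ref{thm:main}), and without these computations. The warping angle is $k$-Lipschitz with $k<1$, and the rotation moves points at speed at most one. By the triangle inequality, the warping map therefore cannot shrink any distance by more than the factor $1-k$. This settles the zeros and the critical points together. The two warped images of a point differ by a rotation through twice the warping angle, so the margin comes from expanding a single square. The proof uses no result from the warping literature.

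Both ideas have antecedents. The first adapts the classical estimate for a perturbation of the identity by a contraction. A comparison of distances \emph{to the identity} before and after warping appears in~\cite[Lemma~5]{Berkane2016}. We have not seen the estimate for arbitrary pairs of points used in this setting, and it is this estimate that removes the Jacobian. The second idea, evaluating the unwarped function at a rotated critical point, is used on $\mathrm{SO}(3)$ in~\cite{Berkane2017}. The potential functions and the controllers are those of~\cite{Tong2024}.

Section~\ref{sec:prelim} fixes the notation and the control problems. Section~\ref{sec:shf} proves the closed-loop stability theorems of~\cite{Tong2024}, along standard lines. Section~\ref{sec:main} contains the new proof and does not depend on those theorems. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

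\subsection{Notations}
We write $|x|$ for the Euclidean norm, $|x|_{\mc O}$ for the Euclidean distance from $x$ to a set $\mc O$, $\mathbb B$ for the closed unit ball, and $\Sph^n$ for the unit sphere in $\R^{n+1}$. The geodesic distance $d(Q,Q')\coloneqq\arccos(Q^\top Q')$ is the length of a shortest curve on $\Sph^3$ from $Q$ to $Q'$. For $w\in\R^3$, $w^\times$ is the matrix of the cross product with $w$, and $\nu(w)\coloneqq[0,w^\top]^\top$.

\subsection{Attitude Representation by Unit Quaternions}
A unit quaternion $Q=[\eta,\epsilon^\top]^\top\in\Sph^3$ has scalar part $\eta$ and vector part $\epsilon$. Let $\idQ\coloneqq[1,0,0,0]^\top$ and $\mc A\coloneqq\{\idQ,-\idQ\}$. A function of $Q$ is \emph{consistent} if it is even. Put $\Lambda(Q)\coloneqq[-\epsilon,\ \eta I_3-\epsilon^\times]^\top\in\R^{4\times3}$. Direct multiplication gives $\Lambda(Q)^\top Q=0$ and $\Lambda(Q)^\top\Lambda(Q)=I_3$, so the columns of $\Lambda(Q)$ are an orthonormal basis of the tangent space at $Q$. A rigid body with inertia matrix $J=J^\top>0$, angular velocity $\omega$ and torque $\tau_c$ obeys
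\begin{subequations}\label{eq:plant}
\begin{align}
\dot Q&=\tfrac12\Lambda(Q)\omega,\label{eq:kin}\\
J\dot\omega&=-\omega^\times J\omega+\tau_c.\label{eq:dyn}
\end{align}
\end{subequations}

\subsection{Hybrid Dynamical Systems}
We use the notion of solution in~\cite{Goebel2012}. A hybrid system $\mc H$ on a closed state space $\mc X\subset\R^n$ flows by $\dot x=F(x)$ on $\mc F\subset\mc X$ and jumps by $x^+\in G(x)\subset\mc X$ on $\mc J\subset\mc X$. Solutions are indexed by the time $t$ and the number $j$ of jumps. They are \emph{complete} if their domain is unbounded, and \emph{maximal} if they cannot be extended.

For a continuous $\rho:\R^n\to\R_{\ge0}$, let $B_\rho(x)\coloneqq x+\rho(x)\mathbb B$. The perturbed system $\mc H_\rho$ is
\[
\begin{cases}
\dot x\in\overline{\operatorname{con}}\,F(B_\rho(x)\cap\mc F)+\rho(x)\mathbb B & \text{if } B_\rho(x)\cap\mc F\ne\emptyset,\\
x^+\in\bigcup\{B_\rho(g):g\in G(B_\rho(x)\cap\mc J)\} & \text{if } B_\rho(x)\cap\mc J\neq\emptyset,
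\end{cases}
\]
where $\overline{\operatorname{con}}$ is the closed convex hull. As in the proofs of~\cite{Tong2024}, the state of $\mc H_\rho$ is restricted to $\mc X$. Thus a perturbed quaternion is still a unit quaternion, and a perturbed index is still an index.

\begin{defn}
A compact set $\mc O\subset\mc X$ is \emph{robustly uniformly globally asymptotically stable} (robustly UGAS) for $\mc H$ if there are a continuous $\rho\ge0$, positive off $\mc O$, and $\beta\in\mc{KL}$ such that every maximal solution $\phi$ to $\mc H_\rho$ is complete and satisfies
\begin{equation}\label{eq:KL}
|\phi(t,j)|_{\mc O}\le\beta(|\phi(0,0)|_{\mc O},\,t+j)\quad\text{on its domain.}
\end{equation}
\end{defn}

The following general fact, also used in~\cite{Tong2024}, is needed only in Section~\ref{sec:shf}.

\begin{prop}[{\cite[Theorems 6.30 and 7.21]{Goebel2012}}]\label{prop:robust}
Let $\mc F$ and $\mc J$ be closed, let $F$ be continuous on $\mc F$, and let $G$ be nonempty-valued and locally bounded on $\mc J$, with closed graph. Suppose that the compact set $\mc O$ is Lyapunov stable for $\mc H$, that all solutions are bounded, and that all complete solutions converge to $\mc O$. Then there are a continuous $\rho\ge0$, positive off $\mc O$, and $\beta\in\mc{KL}$ such that all solutions to $\mc H_\rho$ satisfy~\eqref{eq:KL}.
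\end{prop}

\subsection{Problem Formulation}
\begin{prob}\label{prob:kin}
Choose $\omega$ in~\eqref{eq:kin} by hybrid feedback so that $\mc A$ is robustly UGAS.
\end{prob}
\begin{prob}\label{prob:dyn}
Choose $\tau_c$ in~\eqref{eq:plant} by hybrid feedback so that $\mc A\times\{0\}$ is robustly UGAS.
\end{prob}

\section{Synergistic Hybrid Feedback}\label{sec:shf}

\subsection{Synergistic Potential Functions}
Let $\Idx\subset\mathbb Z$ be finite, and let $U:\Sph^3\times\Idx\to\R_{\ge0}$ be continuously differentiable in $Q$. Denote its gradient on $\Sph^3$ by $\grad_1U$, and the set of pairs $(Q,q)$ where this gradient vanishes by $\Crit U$. The \emph{synergy gap} is $\mu_U(Q,q)\coloneqq U(Q,q)-\min_{p\in\Idx}U(Q,p)$.

\begin{defn}[\cite{Mayhew2013a,Tong2024}]\label{defn:syn}
$U$ is \emph{synergistic relative to $\mc A$ with gap exceeding $\delta>0$} if there is a set $\mc B\subset\mc A\times\Idx$ such that:
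\begin{enumerate}[P1)]
\item the projection of $\mc B$ to $\Sph^3$ is $\mc A$;
\item the zero set of $U$ is $\mc B$;
\item $\mu_U>\delta$ on $\bigl(\Crit U\cup(\mc A\times\Idx)\bigr)\setminus\mc B$.
\end{enumerate}
It is \emph{centrally} synergistic if $\mc B=\mc A\times\Idx$.
\end{defn}

\subsection{Hybrid Feedback}
Define $\kappa_U(Q,q)\coloneqq\Lambda(Q)^\top\grad_1U(Q,q)$. This function vanishes exactly on $\Crit U$, and $\dot U=\frac12\kappa_U^\top\omega$ along~\eqref{eq:kin} while $q$ is constant. Fix $k_p,k_d>0$ and $0<\delta_h\le\delta$. The index is updated by
\begin{equation}\label{eq:switch}
\dot q=0\ \text{ if }\mu_U(Q,q)\le\delta_h,\qquad
q^+\in\argmin_{p\in\Idx}U(Q,p)\ \text{ if }\mu_U(Q,q)\ge\delta_h,
\end{equation}
and jumps do not change the state of the plant. We consider two closed loops:
\begin{itemize}
\item $\mc H_1$ consists of~\eqref{eq:kin} and~\eqref{eq:switch} with $\omega=-k_p\kappa_U$. Its state space is $\Sph^3\times\Idx$ and its target is $\mc O_1\coloneqq\mc A\times\Idx$.
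\item $\mc H_2$ consists of~\eqref{eq:plant} and~\eqref{eq:switch} with $\tau_c=-k_p\kappa_U-k_d\omega$. Its state space is $\Sph^3\times\R^3\times\Idx$ and its target is $\mc O_2\coloneqq\mc A\times\{0\}\times\Idx$.
\end{itemize}
The distance to $\mc O_1$ or $\mc O_2$ equals the distance of the plant state to the set in Problem~\ref{prob:kin} or~\ref{prob:dyn}, respectively.

\subsection{Closed-loop Stability}

\begin{thm}[{\cite[Sections 3.3 and 4.4]{Tong2024}}]\label{thm:stab}
Let $U$ be synergistic relative to $\mc A$ with gap exceeding $\delta$, centrally or not. For all $k_p,k_d>0$ and $0<\delta_h\le\delta$, the set $\mc O_m$ is robustly UGAS for $\mc H_m$, $m=1,2$.
\end{thm}

\begin{proof}
We treat both systems together and drop the subscript $m$. As in~\cite{Tong2024}, take
\[
V=U,\quad \dot V=-\tfrac{k_p}{2}|\kappa_U|^2\quad\text{for }\mc H_1;\qquad
V=U+\tfrac{1}{4k_p}\omega^\top J\omega,\quad \dot V=-\tfrac{k_d}{2k_p}|\omega|^2\quad\text{for }\mc H_2.
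\]
The function $V$ has compact sublevel sets, vanishes only within $\mc O$, and drops by at least $\delta_h$ at each jump. Hence solutions are bounded and jump finitely often.

\emph{(S1) Complete solutions converge to $\mc O$.} After its last jump, such a solution is a bounded, hence Lipschitz, solution of $\dot x=F(x)$ in $\mc F$. Every continuous function of the state is then uniformly continuous in $t$. Barbalat's lemma~\cite[Lemma~8.2]{Khalil2002} says that if $f(t)$ has a finite limit and $\dot f$ is uniformly continuous, then $\dot f\to0$. Applied to $V$, it gives $\kappa_U\to0$ for $\mc H_1$ and $\omega\to0$ for $\mc H_2$. In the second case, applied to $\omega$, it gives $\dot\omega\to0$, so again $\kappa_U\to0$. At every limit point, $(Q,q)\in\Crit U$ and $\mu_U\le\delta_h\le\delta$, so $(Q,q)\in\mc B$ by P3).

\emph{(S2) $\mc O$ is stable.} By P2) and P3), $V$ vanishes on $\mc O\cap\mc F$. By compactness, $V$ is therefore small at points of $\mc F$ close to $\mc O$. A solution starting close to $\mc O$ but outside $\mc F$ can only begin with a jump. This jump preserves $|x|_{\mc O}$ and replaces $U(Q,q)$ by $\min_pU(Q,p)$, which vanishes on $\mc A$ by P1) and P2). In both cases $V$ is small after at most one jump. It stays small, so the solution stays close to $\mc O$.

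\emph{(S3) Stability is robust.} Continuity of $U$ and $\kappa_U$ gives the regularity required in Proposition~\ref{prop:robust}, which supplies $\rho$ and $\beta$. It remains to extend any solution to $\mc H_\rho$ that has a bounded domain. By~\eqref{eq:KL}, such a solution is bounded. Its velocity is then bounded too, so it has a final value or limit $x^*\in\mc X$. If $x^*\in\mc J$, append a jump of $\mc H$. Otherwise $x^*$ lies in $\mc X\setminus\mc J$, which is open in $\mc X$ and contained in $\mc F$. Since $F$ is continuous and tangent to $\mc X$, Peano's theorem lets us append a flow of $\mc H$. Jumps and flows of $\mc H$ are allowed in $\mc H_\rho$, so the solution was not maximal.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{SPFs Candidate}

\begin{assum}\label{assum:A}
The symmetric matrix $A\in\R^{3\times3}$ has eigenvalues $0<\lambda_1<\lambda_2<\lambda_3$, with unit eigenvectors $v_1,v_2,v_3$, and the gain satisfies $0<k<\lambda_1/\lambda_3$.
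\end{assum}

Let $\Idx\coloneqq\{-1,1\}$, fix $u\in\Sph^2$, and put $S\coloneqq\nu(u)\idQ^\top-\idQ\,\nu(u)^\top$. The matrix $R_s\coloneqq e^{sS}$ rotates the plane spanned by $\idQ$ and $\nu(u)$ through the angle $s$, and fixes the orthogonal complement of this plane. In particular,
\begin{equation}\label{eq:rot}
R_s\,\nu(v)=\begin{bmatrix}-(u^\top v)\sin s\\ v-(1-\cos s)(u^\top v)\,u\end{bmatrix}
\qquad\text{for } v\in\R^3.
\end{equation}
The construction of~\cite{Tong2024} is
\begin{equation}\label{eq:U}
P(Q)\coloneqq\epsilon^\top A\epsilon,\qquad
\theta(Q)\coloneqq k|\epsilon|^2,\qquad
\mc T_q(Q)\coloneqq R_{q\theta(Q)}Q,\qquad
U(Q,q)\coloneqq P(\mc T_q(Q)).
\end{equation}
The function $P$ is the quadratic form of $\diag(0,A)$. It vanishes exactly on $\mc A$, and its critical points on $\Sph^3$ are the unit eigenvectors $\pm\idQ$ and $\pm\nu(v_i)$ of that matrix.

\subsection{Central Synergism and Consistency}

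\begin{lem}\label{lem:metric}
Let $0<k<1$. For all $Q,Q'\in\Sph^3$ and $q\in\Idx$,
\begin{equation}\label{eq:metric}
d\bigl(\mc T_q(Q),\mc T_q(Q')\bigr)\ge(1-k)\,d(Q,Q').
\end{equation}
Consequently, the smooth map $\mc T_q:\Sph^3\to\Sph^3$ is injective and has invertible differential everywhere.
\end{lem}

\begin{proof}
Put $s=q\theta(Q)$ and $s'=q\theta(Q')$. Since $\theta(Q)=k\sin^2d(Q,\idQ)$ and $\sin^2$ is $1$-Lipschitz, we have $|s-s'|\le k\,d(Q,Q')$. Each $R_s$ is an isometry, and the curve $t\mapsto R_tQ'$ has speed at most one. Hence
\[
d(Q,Q')=d(R_sQ,R_sQ')\le d(R_sQ,R_{s'}Q')+|s-s'|
\le d\bigl(\mc T_q(Q),\mc T_q(Q')\bigr)+k\,d(Q,Q').
\]
This is~\eqref{eq:metric}, and injectivity follows. Letting $Q'$ tend to $Q$ along a curve with tangent vector $\xi$ gives $|D\mc T_q(Q)\xi|\ge(1-k)|\xi|$, so the differential is invertible.
\end{proof}

\begin{thm}[{cf.\ \cite[Section 4.2]{Tong2024}}]\label{thm:main}
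Let Assumption~\ref{assum:A} hold, let $U$ be given by~\eqref{eq:U}, and put $c_i\coloneqq u^\top v_i$.
\begin{enumerate}[1)]
\item $U$ and $\kappa_U$ are consistent.
\item If $c_1,c_2,c_3$ are nonzero, then $U$ is centrally synergistic relative to $\mc A$ with gap exceeding
\begin{equation}\label{eq:delta}
\delta\coloneqq\min_{i}\ 4c_i^2\sin^2\!\bigl(k-c_i^2k^3\bigr)\bigl(\lambda_i-(u^\top Au)\sin^2k\bigr)>0.
\end{equation}
\item For $u=\frac1{\sqrt3}(v_1+v_2+v_3)$, this value is
$\delta=\frac43\sin^2\!\bigl(k-\frac{k^3}{3}\bigr)\bigl(\lambda_1-\frac{\lambda_1+\lambda_2+\lambda_3}{3}\sin^2k\bigr)$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Part 1.} Since $\theta$ and $P$ are even, $\mc T_q$ is odd and $U(\cdot,q)$ is even. Thus $\grad_1U$ is odd. So is $\Lambda$, and hence $\kappa_U$ is even.

\textbf{Part 2.} The map $\mc T_q$ fixes $\pm\idQ$ and is injective by Lemma~\ref{lem:metric}, so $\mc T_q(Q)\in\mc A$ exactly when $Q\in\mc A$. This gives P1) and P2) with $\mc B=\mc A\times\Idx$.

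For P3), let $(Q,q)\in\Crit U$ with $Q\notin\mc A$, and write $\theta=\theta(Q)\in(0,k]$. By Lemma~\ref{lem:metric} and the chain rule, $\mc T_q(Q)$ is a critical point of $P$ outside $\mc A$. By evenness we may assume that $\mc T_q(Q)=\nu(v_i)$. Then
\[
Q=R_{-q\theta}\,\nu(v_i),\qquad \mc T_{-q}(Q)=R_{-2q\theta}\,\nu(v_i).
\]
By~\eqref{eq:rot}, the scalar part of $Q$ is $qc_i\sin\theta$, and the vector part of $\mc T_{-q}(Q)$ is $v_i-2c_i(\sin^2\theta)\,u$. The first fact gives
\begin{equation}\label{eq:angle}
\theta=k\bigl(1-c_i^2\sin^2\theta\bigr)>k-c_i^2k^3>0.
\end{equation}
The second, together with $Av_i=\lambda_iv_i$, gives
\begin{align}
U(Q,q)-U(Q,-q)
&=\lambda_i-\bigl(v_i-2c_i(\sin^2\theta)\,u\bigr)^\top A\bigl(v_i-2c_i(\sin^2\theta)\,u\bigr)\notag\\
&=4c_i^2\sin^2\theta\,\bigl(\lambda_i-(u^\top Au)\sin^2\theta\bigr).\label{eq:gap}
\end{align}
Now $(u^\top Au)\sin^2k\le\lambda_3k<\lambda_1$, so $\delta>0$. Since $0<k-c_i^2k^3<\theta\le k<1$ and the sine increases on $[0,1]$, the right-hand side of~\eqref{eq:gap} exceeds $\delta$. Hence $\mu_U(Q,q)>\delta$.

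\textbf{Part 3.} In~\eqref{eq:delta}, put $c_i^2=\frac13$ and $u^\top Au=\frac13(\lambda_1+\lambda_2+\lambda_3)$. The minimum is attained at $i=1$.
\end{proof}

\begin{rem}
Identities equivalent to those in~\eqref{eq:angle} and~\eqref{eq:gap} appear in~\cite{Tong2024}; the difference lies in how they are reached. Inequality~\eqref{eq:metric} replaces the Jacobian, its determinant, the lemma quoted from~\cite{TongCheng2024}, and the separate argument for positive definiteness. The group law $R_sR_t=R_{s+t}$ replaces the expansions of $U$ and $\mu_U$ at a general point. In~\cite{Tong2024}, a closed-form $\delta$ is stated only for the direction in item~3).
\end{rem}

\begin{rem}
The bound $k<\lambda_1/\lambda_3$ was used only through $k<1$ and $(u^\top Au)\sin^2k<\lambda_1$, so these two conditions can replace it. For the data $A=\diag(0.6,0.8,1)$ and $u=\frac1{\sqrt3}[1,1,1]^\top$ simulated in~\cite{Tong2024}, they admit every $k\in(0,1)$ in place of $k\in(0,0.6)$. The condition on $u$ cannot be dropped. If $c_i=0$, then every $R_s$ fixes $\nu(v_i)$, so this point is critical for both functions and has gap zero.
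\end{rem}

\subsection{Control Design for Problems~\ref{prob:kin} and~\ref{prob:dyn}}

\begin{cor}
Let Assumption~\ref{assum:A} hold, let $u^\top v_i\neq0$ for $i=1,2,3$, and define $U$ and $\delta$ by~\eqref{eq:U} and~\eqref{eq:delta}. Let $k_p,k_d>0$ and $0<\delta_h\le\delta$. With the switching rule~\eqref{eq:switch}, the consistent feedbacks $\omega=-k_p\kappa_U$ and $\tau_c=-k_p\kappa_U-k_d\omega$ solve Problems~\ref{prob:kin} and~\ref{prob:dyn}, respectively.
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:stab}.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under the assumptions of~\cite{Tong2024}, central synergism of the two warped potential functions follows from one distance estimate and the expansion of one square. The estimate uses only that the warping is a flow of isometries of speed at most one, run for a time that is $k$-Lipschitz in the state with $k<1$. It may therefore shorten other warping constructions as well.

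\end{document}
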